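# Safe Optimal Particle-based Approximation of Discrete Distributions (SOPAD)

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler for a discrete distribution computes the unnormalized probability, or score, of every state that it considers. These scores can be used to reweight its output. Call a reweighting *safe* if it never increases the expected loss of an estimate, for any bounded test function and any convex loss.

We prove that every particle-based method has a unique best safe reweighting. For Metropolis–Hastings, there is also a unique best safe rule that uses the rejected proposals. On every countable space, both have mean squared error $o(1/N)$ after $N$ steps, for every square-integrable function whose MCMC average has finite asymptotic variance.

The same rate is attained by a safe rule that needs $O(N)$ arithmetic operations and no new scores. If the chain has relaxation time $\tau$ and evaluates $D$ distinct states on average, the best safe rule has mean squared error $O(\tau^2D/N^2)$ for bounded functions, up to a squared logarithm. Apart from that factor, no estimator satisfies a better bound in these parameters.

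## 1 Introduction

Markov chain Monte Carlo (MCMC) approximates a discrete target by the states it visits, weighted by their frequencies. An alternative is to weight these states in proportion to their scores. Mohasel Afshar, Francis and Cripps (2024) call this OPAD, or OPAD+ when rejected proposals are included. They prove that it minimizes the Kullback–Leibler (KL) divergence from the target among all weightings of the same particles.

That guarantee does not extend to expectations. Renormalized scores are biased, and frequencies can be more accurate in large model spaces (Clyde and Ghosh, 2012; García-Donato and Martínez-Beneito, 2013). In Section 4.1, OPAD+ loses to MCMC by a power of $N$. This leaves the following problem:

*Among the reweightings that can never do harm, is there a best one, and how much does it gain?*

The answer has two parts:

*There is exactly one best choice: each particle gets its expected original weight, given the set of particles. For Metropolis–Hastings, this choice removes the entire asymptotic variance.*

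We call this weighting SOPAD, and its version with rejected proposals SOPAD+. The first part (Theorems 1 and 2) contrasts with the theorem of Godambe (1955) that finite-population sampling generally admits no best linear unbiased estimator. A best estimator appears once unbiasedness is strengthened to safety.

The second part (Theorem 3) needs no mixing rate and no tail condition on the target. A step that involves only known scores can be averaged out exactly, and on a countable space the fraction of such steps tends to one. The work lies in showing that the remaining steps reveal almost nothing about the MCMC error. Computing SOPAD+ exactly from the particle set is NP-hard, but a linear-time version is also safe and also has zero asymptotic variance.

Conditioning on the distinct units of an independent sample is due to Basu (1958) and Pathak (1962). Braams (2026) develops it for independent draws with unnormalized scores. Its safety is the Rao–Blackwell theorem. The contributions here are its optimality among all safe procedures and the results for Markov chains.

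For Metropolis–Hastings, Casella and Robert (1996) condition on the ordered sequence of proposals, and Douc and Robert (2011) reduce the variance of the holding times. Robert and Roberts (2021) survey these methods, and Deligiannidis and Lee (2018) show that the gain from holding times can be limited. Waste recycling can even increase the variance (Delmas and Jourdain, 2009). Vanishing asymptotic variance has been obtained by other means. Mijatović and Vogrinc (2018) use function-specific control variates under drift conditions. Ding and Anantharam (2026) obtain error $O(\sqrt{\log N}/N)$ on finite spaces by changing the dynamics. Theorem 3 leaves the sampler unchanged, covers infinite spaces, and uses one set of weights that is safe for all functions and all $N$.

## 2 Safe Optimal Particle-based Approximation of Discrete Distributions (SOPAD)

Let $\pi^*=\pi/Z$ be a target with countable support $\mathcal X$ and score function $\pi$. For a distribution $W$, write $Wf=\sum_xW(x)f(x)$. We write $\mathbb E[U;A]$ for $\mathbb E[U\mathbf 1_A]$.

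A *particle-based method* returns a random distribution $P$ with finite support $S$. Nothing is assumed about how $P$ is generated. A *reweighting* of $P$ is a random distribution $W$ with $W(S)=1$. It may depend on the whole run, on extra randomness, and on all of $\pi^*$.

**Definition.** Write $W\preceq P$ if
$$
\mathbb E\,\varphi(Wf-\pi^*f)\le \mathbb E\,\varphi(Pf-\pi^*f)
$$
for every bounded $f$ and every convex $\varphi:\mathbb R\to\mathbb R$. A reweighting $W$ of $P$ is *safe* if $W\preceq P$. The *SOPAD* of $P$ is
$$
P^\circ(x):=\mathbb E[P(x)\mid S].
$$

The optimality of $P^\circ$ rests on the following consequence of safety.

**Proposition 1.** *Let $W\preceq P$ be random distributions, let $A\subseteq\mathcal X$ be finite, and let $x\in A$. Then*
$$
\mathbb E[W(x);\,W(A)=1]\le \mathbb E[P(x);\,P(A)=1].
$$

*Proof.* Take $f=\mathbf 1_{\{x\}}-\lambda\mathbf 1_{A^c}$ and $\varphi(s)=(s+\pi^*f)_+$. This gives
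$$
\mathbb E\big(W(x)-\lambda W(A^c)\big)_+\le \mathbb E\big(P(x)-\lambda P(A^c)\big)_+ .
$$
Let $\lambda\to\infty$ and use bounded convergence. ∎

**Theorem 1.** *For every particle-based method, $P^\circ$ is safe. Every safe reweighting $W$ satisfies $\mathbb E[W\mid S]=P^\circ$. Consequently $P^\circ\preceq W$, and for every bounded $f$,*
$$
\mathbb E(Wf-\pi^*f)^2=\mathbb E(P^\circ f-\pi^*f)^2+\mathbb E(Wf-P^\circ f)^2. \tag{1}
$$
*In particular, $P^\circ$ is the almost surely unique best safe reweighting.*

*Proof.* Safety of $P^\circ$ is the conditional Jensen inequality. Let $W$ be safe and let $A$ be finite. The event $S\subseteq A$ is the event $P(A)=1$, and it implies $W(A)=1$. By Proposition 1,
$$
\mathbb E[W(x);\,S\subseteq A]\le \mathbb E[P(x);\,S\subseteq A],\qquad x\in A. \tag{2}
$$
Summed over $x\in A$, both sides equal $\Pr(S\subseteq A)$. So (2) is an equality for each $x\in A$. For $x\notin A$, both sides vanish.

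Induction on $|A|$ now gives $\mathbb E[W(x);S=A]=\mathbb E[P(x);S=A]$ for all $x$ and all finite $A$. That is, $\mathbb E[W\mid S]=P^\circ$. Jensen's inequality gives $P^\circ\preceq W$, and orthogonality gives (1). If also $W\preceq P^\circ$, then (1), applied to indicators of single states, forces $W=P^\circ$ almost surely. ∎

By the same use of Jensen's inequality, $P^\circ$ minimizes the expected KL divergence and the expected total variation distance among safe reweightings. It is also the only safe reweighting that is a function of $S$. Hence OPAD is safe only when it coincides with SOPAD.

## 3 MCMC and SOPAD

Fix an initial state $X_0=x_0$ and an irreducible proposal kernel $q$ such that $q(x,y)>0$ if and only if $q(y,x)>0$. At step $t=1,\dots,N$, Metropolis–Hastings draws $Y_t\sim q(X_{t-1},\cdot)$. It sets $X_t=Y_t$ with probability $\alpha(X_{t-1},Y_t)$, and $X_t=X_{t-1}$ otherwise, where
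$$
\alpha(x,y)=\min\left\{1,\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\right\}.
$$
The resulting kernel $K$ is irreducible and reversible with respect to $\pi^*$. The MCMC approximation, its support, and the set of evaluated states are
$$
P^{\rm MC}=\frac1N\sum_{t=1}^N\delta_{X_t},\qquad S=\{X_1,\dots,X_N\},\qquad S^+=\{x_0,Y_1,\dots,Y_N\}.
$$
Theorem 1 applies to $P^{\rm MC}$. However, $P^\circ$ may depend on the scores of states that were never proposed. We next find the optimum among procedures that use only the scores already computed.

### 3.1 SOPAD+

For fixed $q$, $x_0$ and $N$, a *rule* maps the run $(Y_t,X_t)_{t\le N}$, the scores on $S^+$, and independent randomness to a distribution $W$ on $S^+$. The rule is *safe* if $W\preceq P^{\rm MC}$ for every positive summable score function $\pi$. The estimator of Casella and Robert (1996) is an example. Define *SOPAD+* by
$$
P^+:=\mathbb E[P^{\rm MC}\mid S^+].
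$$

**Theorem 2.** *$P^+$ is a safe rule. For every target, every safe rule $W$ satisfies $\mathbb E[W\mid S^+]=P^+$. Hence $P^+\preceq W$, identity (1) holds with $P^+$ in place of $P^\circ$, and $P^+$ is the unique best safe rule.*

*Proof.* Let $A\ni x_0$ be finite. The probability of any run with $S^+\subseteq A$ depends on $\pi$ only through its values on $A$. So $P^+$ is a rule, and it is safe by Jensen's inequality.

Let $W$ be a safe rule. Choose finite sets $A_j$ increasing to $\mathcal X\setminus A$. Obtain $\pi_j$ from $\pi$ by raising the scores on $A_j$ until every proposal from $A$ into $A_j$ is accepted. Under $\pi_j$, the event $\{S\subseteq A,\ S^+\not\subseteq A\}$ requires a proposal from $A$ to a state outside $A\cup A_j$. Its probability is therefore at most
$$
\varepsilon_j:=N\max_{z\in A}q\big(z,(A\cup A_j)^c\big)\longrightarrow0 .
$$
On $\{S^+\subseteq A\}$, the joint law of the run and $W$ is the same under $\pi$ and $\pi_j$. Proposition 1, applied under $\pi_j$, gives for $x\in A$
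$$
\begin{aligned}
\mathbb E_\pi[W(x);S^+\subseteq A]&=\mathbb E_{\pi_j}[W(x);S^+\subseteq A]\\
&\le \mathbb E_{\pi_j}[P^{\rm MC}(x);S\subseteq A]\\
&\le \mathbb E_{\pi}[P^{\rm MC}(x);S^+\subseteq A]+\varepsilon_j .
\end{aligned}
$$
Letting $j\to\infty$ gives (2) with $S^+$ in place of $S$. This inequality is trivial when $x_0\notin A$. The rest of the proof of Theorem 1 now applies unchanged. ∎

### 3.2 Zero asymptotic variance in linear time

Computing $P^+$ from $S^+$ is NP-hard (Appendix B). Conditioning on slightly more information gives a tractable rule.

Fix a capacity $m\in\{1,2,\dots,\infty\}$. Let $F_t=\{X_{t-1},Y_t\}$ be the states whose scores step $t$ uses. Start with an empty *cache* $C_0$.

- Step $t$ is a *hit* if $F_t\subseteq C_{t-1}$. Then $C_t=C_{t-1}$.
- Otherwise it is a *miss*. The new states of $F_t$ are added, in a fixed order, as long as the cache has fewer than $m$ elements.

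The *log* $H$ consists of $X_N$ and the tuples $(t,X_{t-1},Y_t,X_t)$ of all misses. Let $D$ be the number of misses. Step 1 is always a miss, so $D\ge1$. The *cached rule* is
$$
P^{(m)}:=\mathbb E[P^{\rm MC}\mid H].
$$

The next proposition limits what the log reveals about a sum along the chain. It is proved in Appendix A.

**Proposition 2.** *Let $X_0$ have any distribution, and fix $0\le t_0<\dots<t_J\le N$. For $j=1,\dots,J$, let $G_j$ be a bounded function of $(X_t)_{t_{j-1}\le t\le t_j}$, and put*
$$
a_j=\mathbb E[G_j\mid X_{t_{j-1}}],\qquad h_{j,y}=\mathbb E\big[G_j\mathbf 1\{X_{t_j}=y\}\mid X_{t_{j-1}}\big].
$$
*Let $M_j$ be the event that one of the steps $t_{j-1}+1,\dots,t_j$ is a miss. There are random variables $V_j$, each a conditional expectation of $G_j$, such that*
$$
\Big\|\mathbb E\Big[\sum_jG_j\,\Big|\,H\Big]\Big\|_2\le\Big(\sum_j\mathbb EV_j^2\Big)^{1/2}+\sum_j\|a_j\|_2, \tag{3}
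$$
$$
\mathbb E|V_j|\le2\,\mathbb E[|G_j|;M_j]+\mathbb E\sum_{y\in C_{t_{j-1}}}|h_{j,y}|. \tag{4}
$$

Write $p=\pi^*(x_0)$, and write $\|\cdot\|$ for the norm of $L^2(\pi^*)$. Let $\rho$ be the operator norm of $K$ on mean-zero functions, and let $\tau=1/(1-\rho)$ be the relaxation time, which may be infinite. The asymptotic variance $\sigma^2(f)$ is the limit of $N\operatorname{Var}(P^{\rm MC}f)$ for the stationary chain.

**Theorem 3 (Main Theorem).**

1. *$P^{(m)}$ is a safe rule. For finite $m$, it can be computed in $O\big(N+(m+\sqrt N)m^3\log N\big)$ arithmetic operations, table look-ups and evaluations of $q$. For $m=\lceil N^{1/7}\rceil$, this is $O(N)$.*

2. *Let $f\in L^2(\pi^*)$ have $\sigma^2(f)<\infty$. If $m=m_N\to\infty$, or if $m=\infty$, then*
$$
N\,\mathbb E\big(P^{(m)}f-\pi^*f\big)^2\longrightarrow0. \tag{5}
$$

3. *If $\tau<\infty$, then for all $m$, all $N\ge2$ and all $f:\mathcal X\to[0,1]$,*
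$$
\big\|P^{(m)}f-\pi^*f\big\|_2\le30\,\tau\log(N/p)\,\frac{\sqrt{\mathbb ED}}{N}. \tag{6}
$$

4. *Statements (5) and (6) also hold for $P^+$, with $D$ replaced by $|S^+|$, and for $P^\circ$, with $D$ replaced by $|S|$.*

Thus, whenever $0<\sigma^2(f)<\infty$, the MCMC average has asymptotic efficiency zero relative to a safe rule with the same order of cost.

*Proof of Part 1.* The log determines the cache at all times. It also determines the length $\ell$, the initial state $x$ and the final state $y$ of each maximal stretch of hits. For a cache $C$, define the matrix $Q$ on $C\times C$ by
$$
Q(z,z')=q(z,z')\alpha(z,z')+\mathbf 1\{z=z'\}\sum_{v\in C}q(z,v)\big(1-\alpha(z,v)\big),
$$
omitting terms with zero proposal probability. This is the probability of moving from $z$ to $z'$ by a hit. It involves only cached scores.

The probability of a run compatible with $H$ factorizes over the misses and the stretches. So, given $H$, the state after $i$ steps of a stretch equals $z$ with probability
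$$
\frac{Q^i(x,z)\,Q^{\ell-i}(z,y)}{Q^\ell(x,y)}. \tag{7}
$$
Hence $P^{(m)}$ is a rule. It is safe by Jensen's inequality.

Group the stretches by the pair $(C,\ell)$. Until the cache is full, every miss enlarges it, so there are at most $m$ groups with a non-full cache. The other groups have distinct lengths with sum at most $N$, so there are at most $\sqrt{2N}$ of them.

In one group, let $B(y,x)$ be the number of stretches from $x$ to $y$ divided by $Q^\ell(x,y)$, or zero if there are none. By (7), the expected number of visits to $z$ in the group is the $(z,z)$ entry of
$$
\sum_{i=1}^{\ell}Q^{\ell-i}BQ^i=UQ,\qquad\text{where}\quad
\begin{pmatrix}Q&B\\0&Q\end{pmatrix}^{\ell}=\begin{pmatrix}Q^\ell&U\\0&Q^\ell\end{pmatrix}. \tag{8}
$$
Repeated squaring computes this in $O(m^3\log N)$ operations per group.

*Proof of Part 2.* The log records $X_0$. So the mean squared error from $x_0$ is at most $1/p$ times that of the stationary chain. We therefore take $X_0\sim\pi^*$, and we assume $\pi^*f=0$.

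**Step 1: misses are rare.** Fix a finite set $\Lambda$ and an integer $r$. If $m\ge r+1$, then $C_r=F_1\cup\dots\cup F_r$. For $t>r$, stationarity gives
$$
\Pr(\text{step }t\text{ is a miss})\le\Pr(F_1\not\subseteq\Lambda)+\Pr(\Lambda\not\subseteq F_1\cup\dots\cup F_r).
$$
The first term is small for large $\Lambda$. By recurrence, the second tends to zero as $r\to\infty$. Hence $\mathbb ED=o(N)$.

**Step 2: reduction to a bounded martingale.** We use the resolvent approximation of Kipnis and Varadhan (1986). For mean-zero $g$ with spectral measure $\mu_g$ under $K$, set $\|g\|_*^2=\int(1-\lambda)^{-1}d\mu_g(\lambda)$. Then
$$
\mathbb E\Big(\sum_{t=1}^Ng(X_t)\Big)^2=\int\sum_{s,t=1}^N\lambda^{|s-t|}\,d\mu_g(\lambda)\le2N\|g\|_*^2, \tag{9}
$$
because the double sum is at most $N(1+\lambda)/(1-\lambda)$ for $\lambda\ge0$, and at most $N$ for $\lambda<0$. The equality in (9) and Fatou's lemma show that $\sigma^2(f)<\infty$ implies $\|f\|_*<\infty$.

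For $u=((1+\eta)I-K)^{-1}f$, dominated convergence gives
$$
\|f-(I-K)u\|_*^2=\int\frac{\eta^2}{(1+\eta-\lambda)^2}\,\frac{d\mu_f(\lambda)}{1-\lambda}\longrightarrow0\qquad(\eta\downarrow0).
$$
Since $\|(I-K)v\|_*^2\le2\|v\|^2$, we can also truncate $u$ at arbitrarily small cost. Conditional expectation contracts $L^2$. By (9) and scaling, it thus suffices to prove (5) for $f=(I-K)u$ with $|u|\le1/2$.

In that case $\xi_t=u(X_t)-Ku(X_{t-1})$ are martingale differences with $|\xi_t|\le1$. The sums $\sum_{t\le N}f(X_t)$ and $\sum_{t\le N}\xi_t$ differ by at most 1.

**Step 3: the endpoints of a long block reveal little.** Let $G=\xi_1+\dots+\xi_b$. Then $\mathbb EG^2\le b$. Integrating Azuma's inequality $\Pr(|G|>s)\le2e^{-s^2/(2b)}$ gives $\mathbb EG^4\le16b^2$. Put $h_y=\mathbb E[G\mathbf 1\{X_b=y\}\mid X_0]$. We claim that
$$
\theta_b:=\sum_y\mathbb E|h_y|=o(\sqrt b). \tag{10}
$$

Fix $y$ and let $v_k=K^k\mathbf 1_{\{y\}}$. The martingale $(v_{b-t}(X_t))_{t\le b}$ ends at $\mathbf 1\{X_b=y\}$. Its $t$-th increment has $L^2$ norm $e_{b-t}$, where $e_k^2=\|v_k\|^2-\|v_{k+1}\|^2$. Given $X_0$, martingale increments at different times are orthogonal. So Cauchy–Schwarz gives
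$$
\mathbb E|h_y|\le\sum_{k<b}e_k.
$$
This is $o(\sqrt b)$, because $\sum_ke_k^2\le1$. Moreover, for every finite $\Lambda$,
$$
\sum_{y\notin\Lambda}\mathbb E|h_y|\le\mathbb E[|G|;X_b\notin\Lambda]\le\sqrt{b\,\pi^*(\Lambda^c)}.
$$
These two bounds prove (10).

**Step 4: summing over blocks.** Fix $b$. Apply Proposition 2 with $t_j=jb$, $J=\lfloor N/b\rfloor$, and $G_j$ the sum of the $\xi_t$ in block $j$. Then $a_j=0$ and $\sum_j\Pr(M_j)\le\mathbb ED$. By (4) and Jensen's inequality,
$$
\sum_j\mathbb E|V_j|\le2b\,\mathbb ED+N\theta_b/b,\qquad\sum_j\mathbb EV_j^4\le16Nb .
$$
Hölder's inequality gives
$$
\frac1N\sum_j\mathbb EV_j^2\le\Big(\frac{2b\,\mathbb ED}{N}+\frac{\theta_b}{b}\Big)^{2/3}(16b)^{1/3}.
$$
The incomplete last block contributes at most $b$ to $\sum_t\xi_t$. By (3) and Step 1, the upper limit of the left side of (5) is at most $(16\theta_b^2/b)^{1/3}$. Let $b\to\infty$ and use (10).

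*Proof of Part 3.* The chain now starts at $x_0$, so $\Pr(X_t=x)\le\pi^*(x)/p$ for all $t$ and $x$. Put $g=f-\pi^*f$ and $b=\lceil\frac32\tau\log(N/p)\rceil$. Then $|g|\le1$,
$$
b\le3\tau\log(N/p),\qquad\text{and}\qquad\rho^b\le\sqrt p\,N^{-3/2}.
$$

For $1\le i\le\lfloor N/b\rfloor-2$, consider the window of times $ib+1,\dots,(i+1)b$. It is the middle third of the block from time $(i-1)b$ to time $(i+2)b$. Fewer than $3b$ times lie in no window. Split the windows into three classes according to $i$ modulo 3. The blocks of one class are consecutive, so Proposition 2 applies to each class, with $G_j$ the sum of $g(X_t)$ over the window.

Here $h_{j,y}=\psi_y(X_{t_{j-1}})$, where
$$
\psi_y=\sum_{s=b+1}^{2b}K^s\big(g\,K^{3b-s}\mathbf 1_{\{y\}}\big).
$$
Write $K^{3b-s}\mathbf 1_{\{y\}}=\pi^*(y)+r_{s,y}$, so that $\|r_{s,y}\|\le\rho^b\sqrt{\pi^*(y)}$. Since $\|K^sg\|\le\rho^b$ and $|g|\le1$,
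$$
\|\psi_y\|\le2b\rho^b\sqrt{\pi^*(y)} .
$$
At the start of a block the cache has at most $N$ elements. By Cauchy–Schwarz,
$$
\mathbb E\sum_{y\in C_{t_{j-1}}}|h_{j,y}|\le\sqrt N\Big(\frac1p\sum_y\|\psi_y\|^2\Big)^{1/2}\le\frac{2b}{N}.
$$
As $|G_j|\le b$ and $|V_j|\le b$, inequality (4) gives, for each class,
$$
\sum_j\mathbb EV_j^2\le\sum_j\Big(2b^2\Pr(M_j)+\frac{2b^2}{N}\Big)\le4b^2\,\mathbb ED .
$$
Also $\|a_j\|_2\le b\rho^b/\sqrt p\le bN^{-3/2}$. There are at most $N/b$ windows, so these norms sum to at most 1 over all classes. Adding the three instances of (3) and the uncovered times,
$$
N\,\|P^{(m)}f-\pi^*f\|_2\le6b\sqrt{\mathbb ED}+1+3b\le10b\sqrt{\mathbb ED}.
$$
This proves (6).

*Proof of Part 4.* Take $m=\infty$. Then $C_N=S^+$ is a function of $H$, and $D\le|S^+|$. So $P^+=\mathbb E[P^{(\infty)}\mid S^+]$, and Jensen's inequality transfers (5) and (6) to $P^+$.

For $P^\circ$, redefine $F_t=\{X_t\}$. The proofs of Proposition 2 and of Parts 2 and 3 use only three properties of these sets:

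- $F_t$ is a function of $(X_{t-1},Y_t,X_t)$;
- $X_t\in F_t$;
- $|F_1\cup\dots\cup F_t|\le t+1$.

All three still hold. Now $C_N=S$ and $D=|S|$, and the same argument applies. ∎

Algorithm 1 summarizes the cached rule. Using powers of a restricted kernel to handle the time spent among known states is an idea from absorbing-chain simulation (Novotny, 1995).

> **Algorithm 1: Cached rule**
>
> **Input:** a Metropolis–Hastings run, its stored scores, the proposal $q$, and a capacity $m$.
>
> 1. Set $w=0$ and replay the run, maintaining the cache.
> 2. At each miss $t$, add 1 to $w(X_t)$.
> 3. Record the cache, length and endpoints of each maximal stretch of hits.
> 4. For each recorded pair $(C,\ell)$, compute $UQ$ from (8) and add its diagonal to $w$.
> 5. **Return** $w/N$.

For local proposals, a finite relaxation time already gives a polynomial gain.

**Corollary 1.** *Let $\tau<\infty$, let $f$ be bounded, and let $m=\lceil N^{1/7}\rceil$. The mean squared errors of $P^{(m)}$ and $P^+$ are:*

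1. *$O(N^{-1-\delta})$ for some $\delta>0$, if every state has at most $\Delta<\infty$ possible proposals;*
2. *$O(N^{-2}\log^{d+2}N)$, if $\mathcal X\subseteq\mathbb Z^d$ and the proposed increments are bounded.*

*Proof.* By Theorem 2 and (6), it suffices to bound $\mathbb ED$. Let $\Lambda_r$ be the ball of radius $r$ around $x_0$ in the proposal graph, and let $\beta_r=\pi^*(\Lambda_r^c)$. The function $g=\mathbf 1_{\Lambda_r^c}-\beta_r$ satisfies $K^rg(x_0)=-\beta_r$. Hence $p\beta_r^2\le\|K^rg\|^2\le\rho^{2r}\beta_r$, which gives
$$
\beta_r\le e^{-2r/\tau}/p. \tag{11}
$$

For the first claim, consider the stationary chain. Fix $y$ and put $\nu=\Pr(y\in F_1)$. For $s<t$, the events $y\in F_s$ and $y\in F_t$ have covariance at most $\rho^{t-s-1}\nu$. By Chebyshev's inequality, $y$ lies in none of $F_1,\dots,F_{m-1}$ with probability at most $3\tau/((m-1)\nu)$. All these sets are cached. So for $t\ge m$,
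$$
\Pr(y\in F_t\setminus C_{t-1})\le\min\Big\{\nu,\frac{3\tau}{(m-1)\nu}\Big\}\le\sqrt{\frac{3\tau}{m-1}} .
$$
If $X_{t-1}\in\Lambda_r$, then $F_t\subseteq\Lambda_{r+1}$. Returning to the start $x_0$, we obtain
$$
p\,\mathbb ED\le m+N\beta_r+N(\Delta+1)^{r+1}\sqrt{3\tau/(m-1)}.
$$
Take $r=\lfloor\log N/(28\log(\Delta+1))\rfloor$. By (11), the right side is $O(N^{1-\delta'})$ for some $\delta'>0$. Any $\delta<\delta'$ then works.

For the second claim, take $r=\lceil\tau\log N\rceil$. By (11), the chain leaves $\Lambda_r$ with probability at most $1/(Np^2)$. If it does not, then $|S^+|\le|\Lambda_{r+1}|=O(\log^dN)$. For large $N$ the cache then never fills, so $D\le|S^+|$. Since always $D\le N$, we get $\mathbb ED=O(\log^dN)$. ∎

## 4 Examples

The following examples are analytic. They compare the weightings and show the limits of Theorem 3.

### 4.1 Power-law targets

Let $\pi^*(j)\propto j^{-a}$ on $\{1,2,\dots\}$ with $a>1$, and let $q(x,\cdot)=\pi^*$. Then $\tau=1$ and
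$$
\mathbb E|S^+|\le1+\sum_j\min\{1,N\pi^*(j)\}=O(N^{1/a}).
$$
Take $f=\mathbf 1_{\{x_0\}}$. OPAD+ returns $p/\pi^*(S^+)$, whose error is at least $p\,(1-\pi^*(S^+))$. Since $|S^+|\le N+1$, this is at least of order $N^{1-a}$.

| Weighting | Root mean squared error |
|---|---|
| MCMC | $\Theta(N^{-1/2})$ |
| OPAD+ | $\Omega(N^{1-a})$ |
| SOPAD+ | $O(N^{-1+1/(2a)}\log N)$ |

For $a<3/2$, OPAD+ is polynomially worse than MCMC. SOPAD+ is polynomially better than MCMC for every $a>1$.

### 4.2 Ising models and Bayesian variable selection

Consider single-flip proposals on $\{0,1\}^n$, with $\tau<\infty$. Let $A$ be any set of target mass $1-\eta$. It need not be known to the algorithm. The states of $A$ have at most $n|A|$ possible proposals in total, and $\Pr(X_t\notin A)\le\eta+\min\{1,\rho^t/\sqrt p\}$. Summing over $t$,
$$
\mathbb E|S^+|\le n|A|+N\eta+\tau\log(1/p)+\tau+2 .
$$
By Theorem 3, for every $f$ with values in $[0,1]$, such as an inclusion indicator, SOPAD+ has mean squared error
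$$
O\!\left(\tau^2\log^2(N/p)\Big[\frac{\eta}{N}+\frac{n|A|+\tau\log(e/p)}{N^2}\Big]\right).
$$
Only the mass outside $A$ enters at order $1/N$.

### 4.3 Sharpness

Consider any estimator, safe or not, that sees the run, all of $\pi^*$, and the values of $f$ on $S^+$. Draw the values of $f$ as independent fair bits. Given the observations, $\pi^*f$ has variance $\frac14\sum_{x\notin S^+}\pi^*(x)^2$. So for some $f:\mathcal X\to\{0,1\}$, the mean squared error is at least
$$
\frac14\sum_x\pi^*(x)^2\Pr(x\notin S^+). \tag{12}
$$

**The bound (6) is sharp up to its logarithm.** Let $\tau\ge1$, and let $k$ be an integer with $1\le k\le N/\tau$. On $\{0,\dots,k\}$, give each nonzero state mass $\tau/(4N)$, and let $x_0=0$, so that $p\ge3/4$. Take
$$
q(x,\cdot)=(1-1/\tau)\delta_x+\pi^*/\tau.
$$
Every proposal is accepted, the relaxation time is $\tau$, and $|S^+|\le k+1$. Each nonzero state lies in $S^+$ with probability at most $1/4$. So (12) exceeds $\tau^2k/(100N^2)$.

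**There is no universal rate in (5), uniformly over bounded $f$.** Let $\varepsilon_N\to0$ with $\varepsilon_N\ge1/N$. Choose $N_1<N_2<\cdots$ with $\sum_j\varepsilon_{N_j}\le1/2$. For each $j$, create $\lceil N_j\varepsilon_{N_j}\rceil$ states of mass $1/(2N_j)$, and put the remaining mass on $x_0$. Let $q(x,\cdot)=\pi^*$. At $N=N_j$, each state of the $j$-th group is absent from $S^+$ with probability at least $1/2$. So (12) is at least $\varepsilon_N/(32N)$.

## 5 Conclusion

Every particle-based method for a discrete target has a unique best safe reweighting, and Metropolis–Hastings has a unique best safe use of the scores it has computed. For Metropolis–Hastings, these weightings have zero asymptotic variance whenever the MCMC average of a square-integrable function has a finite one. A safe linear-time rule does as well. With a finite relaxation time, the mean squared error is controlled by the number of distinct evaluations divided by $N^2$.

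The gain comes from repeated states, so the bounds promise nothing while nearly every proposal is new. A safe rule also has the same mean as the original sampler, so it keeps the sampler's burn-in bias. An unsafe weighting can therefore win on a particular problem, as OPAD does once a finite space has been fully visited. Among the weightings that can never lose to the original sampler, SOPAD and SOPAD+ cannot be improved.

## References

Basu, D. (1958). On sampling with and without replacement. *Sankhyā*, 20:287–294.

Braams, B. J. (2026). Estimating the missing mass, partition function or evidence for a case of sampling from a discrete set. arXiv:2603.13207.

Casella, G. and Robert, C. P. (1996). Rao-Blackwellisation of sampling schemes. *Biometrika*, 83:81–94.

Clyde, M. A. and Ghosh, J. (2012). Finite population estimators in stochastic search variable selection. *Biometrika*, 99:981–988.

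Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? *Annals of Applied Probability*, 28. arXiv:1606.08373.

Delmas, J.-F. and Jourdain, B. (2009). Does waste recycling really improve the multi-proposal Metropolis–Hastings algorithm? *Journal of Applied Probability*, 46. arXiv:math/0611949.

Ding, Q. and Anantharam, V. (2026). True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532.

Douc, R. and Robert, C. P. (2011). A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms. *Annals of Statistics*, 39:261–277.

García-Donato, G. and Martínez-Beneito, M. A. (2013). On sampling strategies in Bayesian variable selection problems with large model spaces. *Journal of the American Statistical Association*, 108:340–352.

Godambe, V. P. (1955). A unified theory of sampling from finite populations. *Journal of the Royal Statistical Society B*, 17:269–278.

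Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104:1–19.

Mijatović, A. and Vogrinc, J. (2018). On the Poisson equation for Metropolis–Hastings chains. *Bernoulli*, 24. arXiv:1511.07464.

Mohasel Afshar, H., Francis, G. and Cripps, S. (2024). Optimal particle-based approximation of discrete distributions (OPAD). arXiv:2412.00545.

Novotny, M. A. (1995). Monte Carlo algorithms with absorbing Markov chains: fast local algorithms for slow dynamics. *Physical Review Letters*, 74:1–5.

Pathak, P. K. (1962). On sampling with unequal probabilities. *Sankhyā A*, 24:315–326.

Robert, C. P. and Roberts, G. O. (2021). Rao-Blackwellization in the MCMC era. arXiv:2101.01011.

## Appendix A: Proof of Proposition 2

Define a record $R_j$ of block $j$. On $M_j$, it lists $(Y_t,X_t)$ for all steps of the block. Off $M_j$, it states that there was no miss and gives $X_{t_j}$.

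Let $\mathcal G_0$ be generated by the run up to time $t_0$, and let $\mathcal G_j=\sigma(\mathcal G_{j-1},R_j)$. Let $\mathcal G$ be generated by $\mathcal G_J$ and the run after time $t_J$. Set $V_j=\mathbb E[G_j\mid\mathcal G_j]$.

The cache changes only at misses. So $(X_{t_j},C_{t_j})$ is $\mathcal G_j$-measurable, and $H$ is $\mathcal G$-measurable. Given the whole run up to time $t_j$, the law of all later steps and records depends only on $(X_{t_j},C_{t_j})$. They are therefore independent of $G_j$ given $\mathcal G_j$. It follows that
$$
\mathbb E[G_j\mid\mathcal G]=V_j,\qquad\mathbb E[V_j\mid\mathcal G_{j-1}]=a_j .
$$
The variables $V_j-a_j$ are thus orthogonal, and $\mathbb E(V_j-a_j)^2\le\mathbb EV_j^2$. Hence
$$
\Big\|\mathbb E\Big[\sum_jG_j\,\Big|\,H\Big]\Big\|_2\le\Big\|\sum_jV_j\Big\|_2\le\Big(\sum_j\mathbb EV_j^2\Big)^{1/2}+\sum_j\|a_j\|_2,
$$
which is (3).

On $M_j$ the block is fully recorded, so $V_j=G_j$. Off $M_j$, the record gives only the final state, and that state lies in $C:=C_{t_{j-1}}$. Therefore
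$$
\begin{aligned}
\mathbb E\big[|V_j|\mathbf 1_{M_j^c}\mid\mathcal G_{j-1}\big]
&=\sum_{y\in C}\Big|\mathbb E\big[G_j\mathbf 1_{M_j^c}\mathbf 1\{X_{t_j}=y\}\mid\mathcal G_{j-1}\big]\Big|\\
&\le\sum_{y\in C}|h_{j,y}|+\mathbb E\big[|G_j|\mathbf 1_{M_j}\mid\mathcal G_{j-1}\big],
\end{aligned}
$$
where the last line uses $\mathbf 1_{M_j^c}=1-\mathbf 1_{M_j}$. Taking expectations and adding $\mathbb E[|V_j|;M_j]=\mathbb E[|G_j|;M_j]$ gives (4). ∎

## Appendix B: Exact computation of SOPAD+

**Proposition 3.** *Given $q$, $x_0$, $N$, and a possible value of $S^+$ with its scores, deciding whether $P^+(x_0)>0$ is NP-hard under polynomial-time Turing reductions.*

*Proof.* Take a connected graph on a set $A$ of $n$ vertices, with a vertex $x_0$ of degree one. Deciding whether it has a Hamiltonian path from $x_0$ is NP-complete. Indeed, any Hamiltonian path instance reduces to this one by adding a vertex adjacent to all others and attaching $x_0$ to it.

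Add a loop at $x_0$. Give the loop and each direction of each edge proposal probability $1/(n+1)$. Send the remaining probability to one extra state, which proposes uniformly from $A$. Let all scores be equal.

Proposals within $A$ are always accepted. So the runs with $S^+=A$ are exactly the walks of length $N$ from $x_0$ that cover $A$. On this event, $P^+(x_0)>0$ if and only if one of these walks is at $x_0$ at a positive time.

This happens if and only if a shorter covering walk exists. A shorter walk can be padded with initial loops. Conversely, since $x_0$ has only one other neighbour, a later visit to $x_0$ lets us delete a loop, a final step, or a step to $x_0$ and back.

A covering walk of length $2n$ exists. Start from $N=2n$ and decrease $N$ while $P^+(x_0)>0$. This finds the length of the shortest covering walk, which equals $n-1$ exactly when the Hamiltonian path exists. ∎
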